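# Unifying Shannon Rational Inattention and Passive Evidence Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rationally inattentive agent designs a signal for each decision problem and pays for its mutual information. An evidence accumulator cannot choose her signal and pays for time. This paper shows that, for any finite sets of states and actions, the first agent behaves exactly like a particular agent of the second kind. The passive agent watches a Wright–Fisher belief diffusion, which depends on the prior but not on the decision problem. She discards actions irreversibly and pays a constant rent for each open action beyond the first.

Our first result is that every state-dependent stochastic choice rule can be generated in this way, and that the least expected holding time equals its mutual information. With two actions, Shannon rational inattention is therefore an ordinary stopping problem with a constant cost of time, for any number of states. Second, with at least three states and three actions, successive elimination cannot be replaced by a single stopping time, whatever the signal process and additive cost. Third, with at least three states, the equivalence singles out entropy. Consider uniformly posterior separable costs whose potential is bounded and smooth, with positive definite Hessian and infinite slope at the boundary. Their binary choices arise, at all priors, from stopping one Feller belief martingale at a continuous positive flow cost if and only if the potential is a state-weighted entropy, up to an affine function.

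## 1. Introduction

Caplin and Dean [2] characterized the choice data of a Bayesian agent who acquires costly information by two conditions, NIAS and NIAC. Pattanayak and Krishnamurthy [1] placed these conditions within classical revealed preference and allowed the marginal cost of attention to vary across decision problems. To justify applying the test to online users, they observed that psychological models of evidence accumulation and of sequential screening fit within rational inattention [1, Sec. 6.1].

That inclusion runs in one direction, and the two kinds of model describe different abilities. A rationally inattentive agent chooses *what* to learn. An evidence accumulator chooses only *how long* to wait. The converse question is whether rationally inattentive behavior reveals the first ability at all.

With two states it does not, as Morris and Strack [5] showed. With more states there is a geometric obstacle. A belief martingale that is stopped at one of two posteriors must stay on the line joining them, so one martingale cannot produce posterior pairs on two different lines. The known exact dynamic foundations for many states accordingly let the agent steer her signal [6, 7].

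*Our main finding is that, for the Shannon cost of Sims [3] and Matějka and McKay [4], no steering is needed.* The way around the obstacle is a fact emphasized in [1]: the analyst sees only a garbling of the agent's information. A passive agent may learn a great deal that is irrelevant to her choice, and the data will not record it.

> **Theorem (Informal).** Let the sets of states and actions be finite.
>
> (S1) Mutual information is the least expected total time for which rejected actions must be kept open while watching a Wright–Fisher diffusion.
>
> (S2) With at least three states and three actions, no model with a single stopping time and an additive cost reproduces Shannon behavior.
>
> (S3) With at least three states, Shannon's is the only regular, state-symmetric, uniformly posterior separable cost whose binary choices come from stopping an uncontrolled Markov belief process. Definitions 2 and 3 give the regularity conditions.

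### Related Work

The two-state case of (S1) is, after a time change, the entropy example of [5]. Hébert and Woodford [6] and Bloedel and Zhong [7] derive static costs from controlled sequential sampling, and Zhong [8] studies such control with discounting. Campbell and Engelund [14, 15] study two-state posterior diffusions, including the Wright–Fisher diffusion, and their stopping problems. Section 6 gives a closer comparison.

### Terminology

An agent is *passive* if the law of her evidence depends neither on the decision problem nor on her behavior. Logarithms are natural.

### Outline of Results

- *Background.* Section 2 defines the two agents.
- *Unification.* Section 3 states the equivalence (Theorem 1) and its consequence for revealed preference tests.
- *The role of elimination.* Section 4 gives two decision problems that separate Shannon behavior from single stopping (Theorem 2).
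- *The role of entropy.* Section 5 determines which costs can have a passive foundation (Theorem 3).

The theorems are proved in the appendices.

## 2. Background

### 2.1 Rational inattention

Let $\mathcal X=\{1,\dots,n\}$ be the set of states. Let $\Delta$ be the simplex of beliefs, with vertices $e_x$ and relative interior $\Delta^\circ$. The prior is $\pi_0\in\Delta^\circ$. A decision problem is a utility $U(x,a)$ on $\mathcal X\times\mathcal A$, where $\mathcal A$ is finite.

The analyst observes the *action selection policy* $p(a|x)$. It determines the marginal $q(a)=\sum_x\pi_0(x)p(a|x)$ and, when $q(a)>0$, the revealed posterior $\gamma_a(x)=\pi_0(x)p(a|x)/q(a)$. Its expected utility and mutual information are

$$J(p,U)=\sum_{x,a}\pi_0(x)p(a|x)U(x,a),\qquad I(p)=\sum_a q(a)\sum_x\gamma_a(x)\log\frac{\gamma_a(x)}{\pi_0(x)}.$$

The Shannon agent with marginal cost $\kappa>0$ solves

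$$\max_p\; J(p,U)-\kappa I(p).\tag{1}$$

More generally, a *uniformly posterior separable* cost [10] with convex potential $H$ is, at prior $\mu$,

$$C_H(p;\mu)=\sum_a q(a)H(\gamma_a)-H(\mu).\tag{2}$$

Mutual information is the case $H(\mu)=\sum_x\mu_x\log\mu_x$.

### 2.2 Passive evidence accumulation

The neutral *Wright–Fisher diffusion* $(\pi_t)$ is the continuous martingale in $\Delta$ with generator

$$Lf(\mu)=\sum_{x,y}\mu_x(\delta_{xy}-\mu_y)\,\partial_x\partial_y f(\mu).\tag{3}$$

It exists, is unique in law and is a Feller process [12, Theorem 8.2.8]. We start it at the prior. A coordinate that reaches zero stays there.

Since $L(1-|\mu|^2)=-2(1-|\mu|^2)$, the process converges to a random vertex $e_{\mathbf x}$. We take $\mathbf x$ to be the state. Then $\pi_t$ is the Bayesian posterior of $\mathbf x$ given the path up to time $t$.

Equivalently, nature draws $\mathbf x$ from $\pi_0$ and the agent watches the process conditioned on $\mathbf x$, which has drift $2(e_{\mathbf x}-\pi_t)$. Thus each state has an accumulator, all accumulators leak at the same rate, and only the true one receives input.

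We use the usual augmented filtration $(\mathcal F_t)$ and allow an independent randomization at time zero.

**Definition 1 (Elimination policy).** An elimination policy is an adapted, right-continuous, non-increasing process of nonempty shortlists $B_t\subseteq\mathcal A$ that almost surely ends at a singleton $\{\mathbf a\}$. It *induces* the policy $p(a|x)=\mathbb P(\mathbf a=a\mid\mathbf x=x)$. Its *holding time* is

$$T=\int_0^\infty(|B_t|-1)\,dt.$$

So $T$ is the sum of the times at which the rejected actions are dropped. The passive agent with rent $\kappa$ solves

$$\sup\;\mathbb E\big[U(\mathbf x,\mathbf a)-\kappa T\big]\tag{4}$$

over elimination policies. Her shortlist has no effect on what she observes. When $|\mathcal A|=2$, $T$ is her decision time, and (4) is an ordinary stopping problem with a constant cost per unit of time.

## 3. Main Result. Unification of Rational Inattention and Evidence Accumulation

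**Theorem 1 (Mutual information is holding time).** *Let $\mathcal X$ and $\mathcal A$ be finite and $\pi_0\in\Delta^\circ$.*

1. *Every elimination policy that induces $p$ satisfies $\mathbb E T\ge I(p)$.*
2. *Every action selection policy $p$ is induced by an elimination policy with $\mathbb E T=I(p)$.*
3. *For every $U$ and $\kappa>0$, problems (1) and (4) have the same value. The solutions of (1) are exactly the policies induced by solutions of (4), and every solution of (4) has $\mathbb E T=I(p)$.*

The proof is in Appendix A.

### 3.1 Discussion of Theorem 1

1. *The optimal policy.* At each instant the agent solves the static Shannon problem for her current belief and shortlist. She drops an action when it leaves the consideration set of that problem, as described in [9]. With two actions the rule is explicit. She stops and takes $a$ rather than $b$ as soon as
$$\sum_x\pi_t(x)\,e^{(U(x,b)-U(x,a))/\kappa}\le1.$$
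For any number of states, the continuation region is bounded by two hyperplanes.

2. *Why the identity holds.* The Shannon value of a shortlist $B$ is a maximized log-likelihood with $|B|-1$ free mixture weights. The Wright–Fisher diffusion is the continuous limit of repeated resampling. Resampling raises a maximized log-likelihood in proportion to its number of parameters, as in Wilks's theorem and Akaike's criterion. Here that relation is exact, so the value of a shortlist drifts upward at precisely its rent.

3. *A prediction that does not involve utility.* When utilities are unknown, as in the application in [1], any strictly positive $p$ solves (1) for $U(x,a)=\kappa\log(\gamma_a(x)/\pi_0(x))$. The passive model nevertheless predicts $\mathbb ET=I(p)$. In binary choice, mean response time must be proportional to the information transmitted. This is an exact form of Hick's law [21].

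4. *What is assumed.* Elimination is irreversible, and the evidence is not independent over time given the state. Its law depends on the prior, as is to be expected for the Shannon cost [18]. The prior is fixed across decision problems in [1, 2], so a single signal process serves an entire dataset.

### 3.2 Revealed rational inattention with variable attention spans

Let $G(p,U)=\sum_a q(a)\max_b\sum_x\gamma_a(x)U(x,b)$.

**Corollary 1.** *Consider a dataset $\{\pi_0,(p_k,U_k)_{k=1}^K\}$ and multipliers $\lambda_k>0$. The following statements are equivalent.*

1. *Each $p_k$ maximizes $\lambda_kJ(p,U_k)-I(p)$.*
2. *Each $p_k$ is induced by an elimination policy that is optimal for $U_k$ at rent $1/\lambda_k$.*

*In that case the mean holding times $c_k=\mathbb ET_k$ satisfy the Afriat-type inequalities of [1]:*

$$\lambda_kJ(p_k,U_k)-c_k\ge\lambda_kG(p_j,U_k)-c_j\qquad\text{for all }j,k.$$

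*Proof.* The equivalence is Theorem 1(3), which also gives $c_k=I(p_k)$. Reassigning the actions of $p_j$ optimally for $U_k$ earns $G(p_j,U_k)$ and does not increase mutual information. ∎

The unobserved cost numbers in the revealed preference test can therefore be read as waiting times.

## 4. Why a Single Stopping Time Is Not Enough

A *stopping model* consists of any filtration on a probability space carrying the state, together with any measurable cost process $C_t\ge0$ with $C_0=0$. Neither depends on $U$. The agent chooses a finite stopping time $\tau$ and an action $\mathbf a$ known at $\tau$ to maximize $\mathbb E[U(\mathbf x,\mathbf a)-C_\tau]$.

Say that $U'$ *favors $b$* relative to $U$ if $U'(x,b)>U(x,b)$ for all $x$ and the payoffs of all other actions are unchanged.

**Theorem 2.**

1. *In any stopping model, suppose $U'$ favors $b$ relative to $U$, and that optimal rules for $U$ and $U'$ induce $p$ and $p'$. Then $p'(b|x)\ge p(b|x)$ for every $x$.*
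2. *Let $n\ge3$, $|\mathcal A|\ge3$, $\pi_0\in\Delta^\circ$ and $\kappa>0$. There are $U$ and $U'$, with $U'$ favoring $b$, whose Shannon solutions satisfy $p'(b|1)<p(b|1)$.*

The proof is in Appendix B. Comparative statics related to part 1 appear in Gonçalves [17].

The two observations in part 2 satisfy NIAS and NIAC, yet no stopping model generates them. Combining Theorems 1 and 2 with [5], a single stopping time reproduces Shannon behavior in all problems exactly when there are at most two states or at most two actions.

## 5. Which Information Costs Are Passive?

With two states, a wide class of costs of the form (2) arises from stopping [5]. With more states the situation is rigid, even for binary decisions.

**Definition 2 (Regular potential).** $H$ is regular if it is smooth on $\Delta^\circ$, its Hessian is positive definite along the simplex, and $|\nabla H(\mu)|\to\infty$ as $\mu$ approaches the boundary. We extend $H$ to the boundary by lower semicontinuity, allowing the value $+\infty$.

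**Definition 3 (Passive potential).** A *Markov evidence model* is a Feller process $(\pi_t)$ on $\Delta$ that is a martingale from every starting point, together with a continuous flow cost $c:\Delta\to(0,\infty)$. Jumps are allowed. The state is drawn from the limiting belief, so that $\pi_t$ is the posterior. Stopping at $\tau$ costs $\int_0^\tau c(\pi_t)\,dt$.

The potential $H$ is *passive* if there is one such model with the following property. For every prior $\mu\in\Delta^\circ$ and every two-action problem $U$, some optimal stopping rule induces a maximizer of $J(p,U)-C_H(p;\mu)$.

For positive weights $w_x$ and a state $z$, define

$$H_w(\mu)=\sum_x w_x\mu_x\log\frac{w_x\mu_x}{w\cdot\mu},\qquad H_{w,z}(\mu)=\sum_{x\ne z}w_x\mu_x\log\frac{\mu_x}{\mu_z}.$$

The first is a state-weighted entropy. The second is unbounded, and its Hessian is the limit of that of $H_w$ as $w_z\to\infty$.

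**Theorem 3 (Rigidity).** *Let $n\ge3$ and let $H$ be regular.*

1. *If $H$ is passive, then up to an affine function it equals some $H_w$ or some $H_{w,z}$.*
2. *Every $H_w$ is passive. Hence a bounded $H$ is passive if and only if it is some $H_w$ plus an affine function. An $H$ that is symmetric in the states is passive if and only if $C_H$ is a positive multiple of mutual information.*
3. *Consider any Markov evidence model that represents the cost $\kappa I$ in the sense of Definition 3. Let $\mu\in\Delta^\circ$, and let $\sigma_\rho$ be the exit time from the ball of radius $\rho$ about $\mu$. Then for every $f\in C^2(\Delta)$,*
$$\lim_{\rho\to0}\frac{\mathbb E_\mu f(\pi_{\sigma_\rho})-f(\mu)}{\mathbb E_\mu\int_0^{\sigma_\rho}c(\pi_t)\,dt}=\frac1\kappa Lf(\mu).$$

The proof is in Appendix C. We make no claim about the converse for the unbounded family $H_{w,z}$.

Part 3 says that, with time measured by accumulated cost, the evidence must have the Wright–Fisher characteristic operator at every interior belief. Part 1 excludes, for example, the symmetric total-information potential $\sum_{x,y}\mu_x\log(\mu_x/\mu_y)$ of [7]. That cost has a sequential foundation with controlled signals, but it has no passive one in the sense of Definition 3.

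## 6. Related Works

*Theorem 1 and uncontrolled sampling.* Morris and Strack [5] ask for the cost of a distribution of the agent's own posteriors. We ask for the cost of the observed policy $p$. With more than two states the passive agent's posterior is generally more informative than $\gamma_{\mathbf a}$, and she still pays only $I(p)$. To our knowledge, the resulting equivalence is new for three or more states, even with two actions.

*Theorem 1 and entropy decay.* Under (3), entropy falls at a mean rate equal to the number of surviving *states* minus one. He and Wu [16] use this fact in connection with Hick's law. It gives the attainment statement of Theorem 1 when the action identifies the state. For a general policy the relevant count is the number of surviving *actions*.

*Theorem 2 and inverse optimal stopping.* In [11], the analyst tests whether each observed strategy is optimal relative to the other observed strategies, which leads to NIAS and NIAC. Theorem 2 shows that optimality against all stopping rules of a common signal process is more restrictive.

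*Theorem 3 and other characterizations.* Caplin, Dean and Leahy [10] single out the Shannon cost by an invariance axiom. Theorem 3 does so by a property of the underlying learning process. The condition solved in Appendix C resembles Casalis's simple quadratic variance functions [19], and the potentials $H_w$ also occur in toric Kähler geometry [20]. Our proof uses neither theory.

## 7. Conclusion and Future Work

With finitely many states and actions, Shannon rational inattention is the behavior of an agent who watches a fixed stream of evidence and pays to keep her options open. A good fit of the Shannon model to state-dependent choice data at a given prior is therefore not evidence that people direct their attention. The passive account does add a prediction about response times, which can be tested without knowing utilities.

Natural next steps are continuous state spaces, where the Fleming–Viot process is the candidate signal, and a version of Theorem 3 for a single prior and non-Markov evidence.

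## References

[1] K. Pattanayak and V. Krishnamurthy. Unifying revealed preference and revealed rational inattention. arXiv:2106.14486.

[2] A. Caplin and M. Dean. Revealed preference, rational inattention, and costly information acquisition. *Amer. Econ. Rev.* 105, 2015.

[3] C. Sims. Implications of rational inattention. *J. Monetary Econ.* 50, 2003.

[4] F. Matějka and A. McKay. Rational inattention to discrete choices: a new foundation for the multinomial logit model. *Amer. Econ. Rev.* 105, 2015.

[5] S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

[6] B. Hébert and M. Woodford. Rational inattention when decisions take time. *J. Econ. Theory* 208, 2023.

[7] A. Bloedel and W. Zhong. The cost of optimally acquired information. Working paper, 2021.

[8] W. Zhong. Optimal dynamic information acquisition. *Econometrica* 90, 2022.

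[9] A. Caplin, M. Dean and J. Leahy. Rational inattention, optimal consideration sets, and stochastic choice. *Rev. Econ. Stud.* 86, 2019.

[10] A. Caplin, M. Dean and J. Leahy. Rationally inattentive behavior: characterizing and generalizing Shannon entropy. *J. Polit. Econ.* 130, 2022.

[11] K. Pattanayak and V. Krishnamurthy. Necessary and sufficient conditions for inverse reinforcement learning of Bayesian stopping time problems. *J. Mach. Learn. Res.* 24, 2023.

[12] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[13] G. Peskir and A. Shiryaev. *Optimal Stopping and Free-Boundary Problems.* Birkhäuser, 2006.

[14] S. Campbell and K. K. Engelund. Embedding martingale diffusions as binary posteriors in sequential inference. arXiv:2607.20373.

[15] S. Campbell and K. K. Engelund. When should one stop the most exciting game? Sequential inference for win-martingales. arXiv:2608.12291.

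[16] Y. He and S. Wu. The Lagrangian brain: a constraint mechanics of mind and machine. arXiv:2611.10737.

[17] D. Gonçalves. Sequential sampling equilibrium. Working paper.

[18] T. Denti, M. Marinacci and A. Rustichini. Experimental cost of information. *Amer. Econ. Rev.* 112, 2022.

[19] M. Casalis. The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *Ann. Statist.* 24, 1996.

[20] M. Abreu. Kähler metrics on toric orbifolds. *J. Differential Geom.* 58, 2001.

[21] W. Hick. On the rate of gain of information. *Quart. J. Exp. Psychol.* 4, 1952.

## Appendix A. Proof of Theorem 1

### A.1 A trace identity

Fix a matrix $R(x,a)\ge0$. For nonempty $B\subseteq\mathcal A$ and a probability vector $q$ on $B$, put

$$Z_q(x)=\sum_{a\in B}q_aR(x,a),\qquad V_B(\mu)=\max_q\sum_{x:\mu_x>0}\mu_x\log Z_q(x).$$

For $R=e^{U/\kappa}$, the quantity $\kappa V_B$ is the Shannon value of the menu $B$ [4]. Clearly $V_{B'}\le V_B$ when $B'\subseteq B$.

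Say that $B$ is *tight* at $\mu$ if:

- $V_B(\mu)$ is finite and is attained at a strictly positive $q$; and
- the columns $R(\cdot,a)$, $a\in B$, are linearly independent on the support of $\mu$.

For $S\subseteq\mathcal X$, let $\Delta(S)$ be the corresponding closed face.

**Lemma 1.**

(a) *Suppose every $x\in S$ has $R(x,a)>0$ for some $a\in B$. Then on $\Delta(S)$, $V_B$ is a uniform limit of smooth functions $V^\varepsilon$ with $LV^\varepsilon\le|B|-1$. In particular it is continuous there.*

(b) *The set $O_{B,S}$ of beliefs with support $S$ at which $B$ is tight is relatively open in $\Delta(S)$. On this set $V_B$ is smooth and $LV_B=|B|-1$.*

(c) *If $V_B(\mu)$ is finite, some $B'\subseteq B$ is tight at $\mu$ and has $V_{B'}(\mu)=V_B(\mu)$.*

*Proof.* Parametrize $q$ by its first $|B|-1$ coordinates. Put

$$s_x=\nabla_q\log Z_q(x),\qquad \bar s=\sum_{x\in S}\mu_xs_x,\qquad M=\sum_{x\in S}\mu_xs_xs_x^\top.$$

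Because $Z_q$ is affine in $q$, the Hessian of $\log Z_q(x)$ in $q$ is $-s_xs_x^\top$. Define

$$V^\varepsilon(\mu)=\max_q\Big\{\sum_{x\in S}\mu_x\log Z_q(x)+\varepsilon\sum_{a\in B}\log q_a\Big\}.$$

The objective has Hessian $-(M+\varepsilon Y)$, where $Y\succ0$ comes from the barrier term. At a nondegenerate interior maximizer, the implicit function and envelope theorems give

$$\partial_xV^\varepsilon=\log Z_q(x),\qquad \partial_x\partial_yV^\varepsilon=s_x^\top(M+\varepsilon Y)^{-1}s_y.$$

Substituting in (3),

$$LV^\varepsilon=\operatorname{tr}\big[(M+\varepsilon Y)^{-1}(M-\bar s\bar s^\top)\big].\tag{5}$$

(a) For $\varepsilon>0$ the maximizer is unique, interior and nondegenerate at every point of the closed face. So $V^\varepsilon$ is smooth there, and (5) is at most $|B|-1$. Mixing an optimal $q$ with weight $\delta$ on the uniform distribution gives

$$V_B+\log(1-\delta)+\varepsilon|B|\log(\delta/|B|)\le V^\varepsilon\le V_B.$$

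This proves uniform convergence.

(b) Take $\varepsilon=0$. Linear independence gives $M\succ0$. The interior critical point therefore persists for nearby beliefs in the face, and it is the global maximizer by concavity. The first-order condition is $\bar s=0$, so (5) equals $|B|-1$.

(c) Choose an optimal $q$ with minimal support $B'$. Its first-order conditions are

$$\sum_{x:\mu_x>0}\mu_xR(x,a)/Z_q(x)=1\qquad(a\in B').\tag{6}$$

Suppose $\sum_{a\in B'}v_aR(\cdot,a)=0$ on the support of $\mu$, with $v\ne0$. Then (6) gives $\sum_av_a=0$. Moving $q$ along $v$ preserves the value until a coordinate vanishes, which contradicts minimality. ∎

### A.2 The lower bound

Suppose $R$ is strictly positive. By Lemma 1(a) and Itô's formula, $V_B(\pi_t)-(|B|-1)t$ is a continuous supermartingale for every $B$.

Take any elimination policy and apply optional sampling between its successive eliminations. An elimination cannot raise $V_B$, so

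$$\mathbb E\,V_{B_t}(\pi_t)-\mathbb E\int_0^t(|B_s|-1)\,ds\le V_{\mathcal A}(\pi_0).$$

Letting $t\to\infty$, bounded and monotone convergence give

$$\mathbb E\log R(\mathbf x,\mathbf a)-\mathbb ET\le V_{\mathcal A}(\pi_0).\tag{7}$$

Let the policy induce $p$. Choose $R(x,a)=\delta+\gamma_a(x)/\pi_0(x)$, with $\gamma_a=\pi_0$ for unused actions. Jensen's inequality gives $V_{\mathcal A}(\pi_0)\le\log(1+\delta)$. Also $\mathbb E\log R(\mathbf x,\mathbf a)\ge I(p)$. Letting $\delta\to0$ in (7) proves part 1.

### A.3 A policy that attains the bound

Let $R\ge0$, and let $B_0$ be tight at $\pi_0$. We construct a policy in stages.

Suppose a stage begins at time $\sigma$ with a tight shortlist $B$, where $|B|\ge2$, and a belief with support $S$. Keep $B$ until the first exit time $\sigma'$ from $O_{B,S}$.

The belief stays in $\Delta(S)$, where $V_B$ is bounded and continuous. Apply Itô's formula up to the exit times of compact sets exhausting $O_{B,S}$, and pass to the limit. By Lemma 1(b),

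$$\mathbb E[V_B(\pi_{\sigma'})\mid\mathcal F_\sigma]=V_B(\pi_\sigma)+(|B|-1)\,\mathbb E[\sigma'-\sigma\mid\mathcal F_\sigma].$$

In particular $\sigma'$ is finite. At time $\sigma'$, replace $B$ by the first subset, in a fixed ordering, that satisfies Lemma 1(c). This replacement preserves the value.

Since $\pi_{\sigma'}\notin O_{B,S}$, either the support or the shortlist has shrunk. After at most $n+|\mathcal A|$ stages the shortlist is a singleton $\{\mathbf a\}$, say at time $\tau$. Then $V_{\{\mathbf a\}}(\pi_\tau)=\mathbb E[\log R(\mathbf x,\mathbf a)\mid\mathcal F_\tau]$. Summing over the stages,

$$\mathbb E\log R(\mathbf x,\mathbf a)-\mathbb ET=V_{B_0}(\pi_0).\tag{8}$$

For $R=e^{U/\kappa}$, choose $B_0$ by applying Lemma 1(c) to $\mathcal A$. Then (7) and (8) show that this policy solves (4). With two actions, $\mathcal A$ is tight exactly when the objective's derivative points strictly inward at both endpoints. This gives the rule in Section 3.1.

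### A.4 Inducing a prescribed policy

First suppose that the posteriors $\gamma_a$ of the actions used by $p$ are linearly independent. Let $B_0$ be this set of actions and put $R(x,a)=\gamma_a(x)/\pi_0(x)$. The marginal $q$ of $p$ gives $Z_q\equiv1$, which is optimal by Jensen's inequality. Thus $B_0$ is tight at $\pi_0$ and $V_{B_0}(\pi_0)=0$.

Let the policy of A.3 induce $p'$, with marginal $q'$ and posteriors $\gamma'_a$. By (8),

$$\mathbb ET=\mathbb E\log R(\mathbf x,\mathbf a)=I(p')-\sum_aq'(a)\,D_{\mathrm{KL}}(\gamma'_a\,\|\,\gamma_a).$$

Part 1 gives $\mathbb ET\ge I(p')$. Hence $\gamma'_a=\gamma_a$ whenever $q'(a)>0$. Then $\sum_aq'(a)\gamma_a=\pi_0$, and linear independence forces $q'=q$. So $p'=p$ and $\mathbb ET=I(p)$.

For general $p$, the marginal $q$ lies in the polytope

$$\Big\{q'\ge0:\ \operatorname{supp}q'\subseteq\operatorname{supp}q,\ \ \sum_aq'(a)\gamma_a=\pi_0\Big\}.$$

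Each vertex of this polytope uses linearly independent posteriors. With the posteriors held fixed, both the action selection policy and its mutual information are linear in $q'$. Randomizing among the vertices at time zero proves part 2.

Parts 1 and 2 show that the best payoff in (4) among policies inducing $p$ is $J(p,U)-\kappa I(p)$. This proves part 3. ∎

## Appendix B. Proof of Theorem 2

**Part 1.** Let $(\tau,\mathbf a)$ and $(\tau',\mathbf a')$ be optimal for $U$ and $U'$. The event

$$F=\{\tau\le\tau',\ \mathbf a=b\}\cup\{\tau'<\tau,\ \mathbf a'\ne b\}$$

is known at time $\tau\wedge\tau'$. Exchanging the two rules on $F$ therefore gives two admissible rules.

On every path the pair of outcomes is unchanged up to order. The new rule for $U'$ selects $b$ exactly on $\{\mathbf a=b\}\cup\{\mathbf a'=b\}$. Hence the sum of the two expected payoffs increases by

$$\mathbb E\big[(U'-U)(\mathbf x,b)\,\mathbf 1\{\mathbf a=b,\ \mathbf a'\ne b\}\big].$$

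Optimality forces $\mathbb P(\mathbf a=b,\ \mathbf a'\ne b)=0$, which proves the claim.

**Part 2.** Give states $3,\dots,n$ identical payoffs and make any further actions copies of an action $c$. The Shannon value then reduces to that of three states and three actions $a,b,c$. Rescale so that $\kappa=1$, and write $\langle\cdot\rangle$ for expectation under the prior.

For small $\varepsilon>0$, put

$$\gamma_a=(2\varepsilon,\varepsilon,1-3\varepsilon),\qquad\gamma_c=(\varepsilon,2\varepsilon,1-3\varepsilon),\qquad\gamma_b=\frac{\pi_0-\varepsilon\gamma_a-\varepsilon\gamma_c}{1-2\varepsilon}.$$

Let $R(x,j)=\gamma_j(x)/\pi_0(x)$ and $U=\log R$.

The vector $y=(1,1,-3\varepsilon/(1-3\varepsilon))$ is orthogonal to $\gamma_a$ and $\gamma_c$, while $\beta=y\cdot\gamma_b=\langle y\rangle/(1-2\varepsilon)>0$. So the three posteriors are linearly independent. As in A.4, the full menu is tight, with $Z_q\equiv1$. It remains tight under small changes of $R$, and the value $V$ is smooth there.

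Add a small vector $\delta$ to the column $R(\cdot,b)$. Conditions (6) for $a$ and $c$ imply $1/Z_q=1+sy$ for some scalar $s$. The condition for $b$ then gives

$$s=-\frac{\langle\delta\rangle}{\beta+\langle y\delta\rangle},\qquad V=-\langle\log(1+sy)\rangle.$$

Expanding to second order,

$$\frac{\partial^2V}{\partial\delta_1\partial\delta_2}\Big|_{\delta=0}=\frac{\pi_0(1)\pi_0(2)}{\beta^2}\big(\langle y^2\rangle-2\langle y\rangle\big).$$

As $\varepsilon\to0$, both $\langle y^2\rangle$ and $\langle y\rangle$ tend to $\pi_0(1)+\pi_0(2)$. So this derivative is negative for small $\varepsilon$, and so is $\partial^2V/\partial U(1,b)\,\partial U(2,b)$.

By the envelope theorem, every solution satisfies $\pi_0(1)p(b|1)=\partial V/\partial U(1,b)$. A small increase of $U(\cdot,b)$ in the direction $(\eta,1,\eta)$, with $\eta>0$ small, therefore lowers $p(b|1)$. ∎

## Appendix C. Proof of Theorem 3

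Gradients and Hessians are taken in the tangent space $\mathbb T=\{v:\sum_xv_x=0\}$. Let $\Gamma(\mu)$ be the inverse of $D^2H(\mu)$ on $\mathbb T$, extended to $\mathbb R^n$ by $\Gamma(\mu)\mathbf 1=0$. In C.1–C.6 we assume that $H$ is passive.

### C.1 Choices determine values

For a two-action problem, let $\varphi_U(\nu)=\max_a\sum_x\nu_xU(x,a)$. Define

$$W_U(\mu)=\sup_\tau\mathbb E_\mu\Big[\varphi_U(\pi_\tau)-\int_0^\tau c(\pi_t)\,dt\Big],\qquad V_U(\mu)=\sup_p\{J(p,U)-C_H(p;\mu)\}.$$

Fix $\mu\in\Delta^\circ$. Both values are finite convex functions of $U$ that vanish at $U=0$. By passivity they share the subgradient $(\mu_xp(a|x))_{x,a}$ at every $U$. Integrating along the segment from $0$ to $U$ gives $W_U=V_U$ on $\Delta^\circ$.

The value $W_U$ is 1-Lipschitz in $U$ for the supremum norm. It is also continuous on $\Delta$, for the following reasons.

- Only rules with $\mathbb E\tau\le2\|U\|_\infty/\min c$ matter, so truncation at a long horizon has a uniformly small effect.
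- Rounding $\tau$ up to a grid of mesh $h$ loses at most $h\max c$, because $\varphi_U(\pi_t)$ is a submartingale.
- The values on finite grids are continuous by backward induction and the Feller property.

We use the standard fact that $W_U(\pi_t)-\int_0^tc(\pi_s)\,ds$ is a martingale up to the first time at which $W_U=\varphi_U$, and that no optimal rule stops earlier [13, Sec. 2.2].

### C.2 Curvature of the value

Let $\ell_\gamma$ be the affine function tangent to $H$ at $\gamma\in\Delta^\circ$. For distinct $\gamma_0,\gamma_1\in\Delta^\circ$, consider the problem whose two actions have expected payoffs $\ell_{\gamma_0}$ and $\ell_{\gamma_1}$. With $D_i=H-\ell_{\gamma_i}$, its value is $V=H-\Phi$, where

$$\Phi(\nu)=\inf\{(1-r)D_0(\nu_0)+rD_1(\nu_1):\ (1-r)\nu_0+r\nu_1=\nu\}.$$

Let $\mu=(1-q)\gamma_0+q\gamma_1$ with $0<q<1$. Then $V(\mu)=H(\mu)>\varphi_U(\mu)$.

Taking $r=q$ and $\nu_i=\gamma_i+v$ shows that $0\le\Phi(\mu+v)=O(|v|^2)$. Since $W_U$ is bounded, it follows that

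$$|W_U(\nu)-\ell_\mu(\nu)|\le C|\nu-\mu|^2\qquad(\nu\in\Delta).\tag{9}$$

The constant $C$ is uniform for $\gamma_0,\gamma_1$ in a compact convex subset of $\Delta^\circ$.

Each $D_i$ is lower semicontinuous and vanishes only at $\gamma_i$. So the near-minimizers for $\Phi(\mu+v)$ converge to $(r,\nu_0,\nu_1)=(q,\gamma_0,\gamma_1)$ as $v\to0$. Quadratic growth gives $v_i:=\nu_i-\gamma_i=O(|v|)$, and the constraint then gives $r-q=O(|v|)$.

Let $d=\gamma_1-\gamma_0$, and let the columns of $N$ form a basis of $d^\perp\cap\mathbb T$. Up to $o(|v|^2)$, $\Phi(\mu+v)$ is the minimum of

$$\tfrac12(1-q)\,v_0^\top D^2H(\gamma_0)v_0+\tfrac12q\,v_1^\top D^2H(\gamma_1)v_1$$

subject to $N^\top((1-q)v_0+qv_1)=N^\top v$. Solving this quadratic program shows that $V$ has a second-order expansion at $\mu$, with gradient $\nabla H(\mu)$ and Hessian

$$D^2V(\mu)=D^2H(\mu)-N(N^\top\bar\Gamma N)^{-1}N^\top,\qquad\bar\Gamma=(1-q)\Gamma(\gamma_0)+q\Gamma(\gamma_1).\tag{10}$$

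### C.3 The local behavior of the evidence

Fix $\mu\in\Delta^\circ$. For each problem of C.2 with $\mu$ strictly between $\gamma_0$ and $\gamma_1$, and all small $\rho$, the time $\sigma_\rho$ precedes stopping. Since $\ell_\mu(\pi_t)$ is a bounded martingale,

$$\mathbb E_\mu(W_U-\ell_\mu)(\pi_{\sigma_\rho})=\mathbb E_\mu\int_0^{\sigma_\rho}c(\pi_t)\,dt.\tag{11}$$

The right side does not depend on the problem.

Put $b_\rho=\mathbb E_\mu|\pi_{\sigma_\rho}-\mu|^2$. Weight the law of $\pi_{\sigma_\rho}$ by $|\nu-\mu|^2/b_\rho$, and record both the point $\nu$ and the direction $(\nu-\mu)/|\nu-\mu|$. This gives probability measures on a compact set. Take any weakly convergent subsequence as $\rho\to0$.

Split the limit according to whether $\nu=\mu$. This yields a positive semidefinite matrix $\Xi$ on $\mathbb T$ and a measure $\Lambda$ on $\Delta\setminus\{\mu\}$, with $2\operatorname{tr}\Xi+\Lambda(\Delta\setminus\{\mu\})=1$. For every continuous $f$ with $f(\mu+v)=\frac12v^\top D^2f(\mu)v+o(|v|^2)$, along the subsequence,

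$$\frac{\mathbb E_\mu f(\pi_{\sigma_\rho})}{b_\rho}\longrightarrow\operatorname{tr}(\Xi\,D^2f(\mu))+\int\frac{f(\nu)}{|\nu-\mu|^2}\,\Lambda(d\nu).\tag{12}$$

By (11), there is one constant $k$ such that all the problems under consideration satisfy

$$\operatorname{tr}(\Xi\,D^2V(\mu))+\int\frac{W_U(\nu)-\ell_\mu(\nu)}{|\nu-\mu|^2}\,\Lambda(d\nu)=k.\tag{13}$$

Now take $\gamma_1=\mu+d$ and $\gamma_0=\mu-\eta d$, and let $\eta\downarrow0$. Write $\mathsf G=D^2H(\mu)$. Then $\bar\Gamma\to\Gamma(\mu)$, so (10) tends to $\mathsf Gdd^\top\mathsf G/(d^\top\mathsf Gd)$.

Let $W_d$ be the value of the limiting problem, whose payoffs are $\ell_\mu$ and $\ell_{\mu+d}$. By (9) and dominated convergence,

$$\frac{d^\top\mathsf G\,\Xi\,\mathsf Gd}{d^\top\mathsf Gd}+\int\frac{W_d(\nu)-\ell_\mu(\nu)}{|\nu-\mu|^2}\,\Lambda(d\nu)=k.$$

Replace $d$ by $\varepsilon d$. The first term is unchanged. The integral tends to zero as $\varepsilon\to0$, by (9) and because $W_{\varepsilon d}\to\ell_\mu$ uniformly. Hence, for every $d$, the first term equals $k$ and the integral vanishes.

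The integrand is nonnegative, and it is positive on the open set $\{\ell_{\mu+d}>\ell_\mu\}$. These sets cover $\Delta\setminus\{\mu\}$, since by strict convexity $\nu$ lies in the one with $d=(\nu-\mu)/2$. Therefore $\Lambda=0$ and $\Xi=k\Gamma(\mu)$. Since $\operatorname{tr}\Xi=\frac12$, we have $k>0$.

This holds along every convergent subsequence. By (11) and (12), the limit in part 3 of the theorem equals $\operatorname{tr}(\Gamma(\mu)D^2f(\mu))$. For the Shannon cost, $\Gamma(\mu)=(\operatorname{diag}\mu-\mu\mu^\top)/\kappa$, which proves part 3.

For a general passive $H$, (13) becomes

$$\operatorname{tr}(\Gamma(\mu)D^2V(\mu))=1.\tag{14}$$

### C.4 An affine structure

Along a line with direction $d$, put $A(s)=N^\top\Gamma(\gamma+sd)N$. This is a positive definite matrix of order $n-2$. Write

$$s_q=(1-q)s_0+qs_1,\qquad \bar A_q=(1-q)A(s_0)+qA(s_1).$$

Equations (10) and (14) give

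$$\operatorname{tr}\big(A(s_q)\bar A_q^{-1}\big)=n-2.\tag{15}$$

Differentiating at $q=0$,

$$\operatorname{tr}\big(A(s_0)^{-1}A(s_1)\big)=n-2+(s_1-s_0)\operatorname{tr}\big(A(s_0)^{-1}A'(s_0)\big).$$

So $s\mapsto\operatorname{tr}(A(s_0)^{-1}A(s))$ is affine for every base point $s_0$. Using $s_q$ as the base point gives $\operatorname{tr}(A(s_q)^{-1}\bar A_q)=n-2$.

Together with (15), this shows that the positive eigenvalues $\lambda_i$ of $A(s_q)^{-1}\bar A_q$ satisfy $\sum_i(\lambda_i+\lambda_i^{-1}-2)=0$. They all equal one, so $A(s_q)=\bar A_q$.

Writing $Q(\mu;f)=f^\top\Gamma(\mu)f$, we have proved:

$$\text{for each }f\in\mathbb R^n,\ \ Q(\cdot\,;f)\text{ is affine on every slice }\{\mu\in\Delta^\circ:f\cdot\mu=\text{const}\}.\tag{16}$$

### C.5 Extension to the boundary

*The matrix $\Gamma$ is polynomial.* Fix $\xi,v\in\mathbb T$. Since $\dim\mathbb T\ge2$, some plane in $\mathbb T$ contains both $\xi$ and a nonzero $\xi_0\perp v$. Choose pairwise non-proportional $\xi_1,\xi_2,\xi_3$ in this plane, close to $\xi_0$. Let $v_i$ be the orthogonal projection of $v$ onto $\xi_i^\perp$.

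The matrix $\xi\xi^\top$ is a linear combination of the three matrices $\xi_i\xi_i^\top$. By (16), $\partial_{v_i}^2Q(\cdot\,;\xi_i)=0$. Hence

$$\partial_{v_1}^2\partial_{v_2}^2\partial_{v_3}^2Q(\cdot\,;\xi)=0.$$

Letting $\xi_i\to\xi_0$ gives $\partial_v^6Q(\cdot\,;\xi)=0$ for all $v$ and $\xi$. So $\Gamma$ is polynomial and extends to the affine hull of $\Delta$.

*Row $x$ of $\Gamma(\mu)$ vanishes when $\mu_x=0$.* Otherwise there are a relative interior point $\mu^\circ$ of that facet and $\xi\in\mathbb T$ with $(\Gamma(\mu^\circ)\xi)_x<0$. The solution of $\dot\mu=\Gamma(\mu)\xi$ with $\mu(0)=\mu^\circ$ lies in $\Delta^\circ$ for small negative times. There $\frac{d}{dt}\nabla H(\mu(t))=\xi$. So $\nabla H$ stays bounded as the boundary is reached, contradicting regularity.

### C.6 Solving the affine condition

For nonzero $m\in\mathbb R_+^n$ with $f\cdot m=0$, define $Q(m;f)=\|m\|_1\,Q(m/\|m\|_1;f)$.

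If $f$ has entries of both signs, then (16) and continuity make $Q(\cdot\,;f)$ linear on the cone $\{m\ge0:f\cdot m=0\}$. By C.5, $Q(m;f)$ depends only on the entries of $f$ on the support of $m$.

For $x\ne y$ and $s,t>0$, put

$$g_{xy}(s,t)=Q(e_x/s+e_y/t;\ se_x-te_y).$$

This function is smooth and homogeneous of degree one, and $g_{xy}(s,t)=g_{yx}(t,s)$.

Let $m$ have support $\{x,y,z\}$, and take

$$f_x=\frac{s+t}{m_x},\qquad f_y=-\frac{s}{m_y},\qquad f_z=-\frac{t}{m_z}.$$

Then $m=s(e_x/f_x+e_y/|f_y|)+t(e_x/f_x+e_z/|f_z|)$. Linearity gives

$$Q(m;f)=s\,g_{xy}\Big(\frac{s+t}{m_x},\frac s{m_y}\Big)+t\,g_{xz}\Big(\frac{s+t}{m_x},\frac t{m_z}\Big).\tag{17}$$

The left side is a quadratic form in $(s,t)$.

Set $m_x=1$ and $t=1-s$, and write $F_y(r)=r\,g_{xy}(1,r)$. The right side of (17) becomes $m_yF_y(s/m_y)+m_zF_z((1-s)/m_z)$. Its third derivative in $s$ must vanish. Since $m_y$ and $m_z$ are arbitrary, this means

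$$\frac{r^2F_y'''(r)}{s^2}=\frac{u^2F_z'''(u)}{(1-s)^2}\qquad\text{for all }r,u>0,\ 0<s<1.$$

Varying $s$ shows that both sides are zero. Thus $F_y$ is quadratic, and $g_{xy}(s,t)$ is a linear combination of $s^2/t$, $s$ and $t$. By symmetry it is also a linear combination of $t^2/s$, $s$ and $t$. Hence

$$g_{xy}(s,t)=\theta_{xy}s+\theta_{yx}t$$

for some constants $\theta_{xy},\theta_{yx}$.

Now (17) reads

$$Q(m;f)=\frac{(s+t)(\theta_{xy}s+\theta_{xz}t)}{m_x}+\frac{\theta_{yx}s^2}{m_y}+\frac{\theta_{zx}t^2}{m_z}.$$

Both sides are polynomials in $(s,t)$, so this holds for all real $s,t$. Hold the products $m_if_i$ fixed and vary $m$. The coefficient of $1/m_y$ is $\theta_{yx}(m_yf_y)^2$. Exchanging the roles of $x$ and $z$ shows that it is also $\theta_{yz}(m_yf_y)^2$. So $\theta_{yx}=\theta_y$ does not depend on $x$.

If $f$ has no zero entry, the cone $\{m\ge0:f\cdot m=0\}$ is generated by vectors supported on two states. By linearity, and then by continuity in $f$,

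$$Q(\mu;f)=\sum_x\theta_x\mu_xf_x^2\qquad\text{whenever }f\cdot\mu=0.$$

Positive definiteness, applied to vectors $f$ supported on two states, shows that $\theta\ge0$ and that at most one $\theta_x$ is zero.

Put $w_x=1/\theta_x$. Inverting the quadratic form gives, for $v\in\mathbb T$,

$$v^\top D^2H(\mu)v=\min_{s\in\mathbb R}\sum_x\frac{w_x(v_x-s\mu_x)^2}{\mu_x},$$

where $\theta_z=0$ forces $s=v_z/\mu_z$. There are two cases.

- If all $\theta_x>0$, the right side is $\sum_xw_xv_x^2/\mu_x-(w\cdot v)^2/(w\cdot\mu)$. This is the Hessian of $H_w$.
- If $\theta_z=0$, it is $\sum_{x\ne z}w_x(v_x-\mu_xv_z/\mu_z)^2/\mu_x$. This is the Hessian of $H_{w,z}$.

This proves part 1. If $H$ is bounded, the second case is excluded. If $H$ is symmetric, all $\theta_x$ are equal, so $C_H$ is a positive multiple of mutual information.

### C.7 Weighted entropies are passive

Let $\Psi(\mu)_x=w_x\mu_x/(w\cdot\mu)$, a homeomorphism of $\Delta$. Start a Wright–Fisher diffusion $\zeta_t$ at $\Psi(\mu)$. Define $\mathbb P'$ by multiplying its law by $(w\cdot\mu)/w_{\mathbf x}$.

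Under $\mathbb P'$ the prior is $\mu$ and the posterior is $\pi_t=\Psi^{-1}(\zeta_t)$. This posterior is a martingale. It is also Feller, because $\mathbb P'$ is the Doob transform by the continuous positive harmonic function $\sum_x\zeta(x)/w_x$.

Conditional laws given the state are unchanged, so each stopping rule induces the same $p$ under both measures. With flow cost $c(\nu)=w\cdot\nu$,

$$\mathbb E'\int_0^\tau c(\pi_t)\,dt=\mathbb E'[w_{\mathbf x}\tau]=(w\cdot\mu)\,\mathbb E\tau.$$

By Theorem 1, the least cost of inducing a two-action policy $p$ is attained. It equals $w\cdot\mu$ times the mutual information of $p$ at the prior $\Psi(\mu)$. Substituting $H_w$ in (2) shows that this is $C_{H_w}(p;\mu)$. Hence $H_w$ is passive, which completes part 2. ∎
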